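# LAWS OF LARGE NUMBERS FOR ANNEALING ON THE INFINITE LATTICE

Claude

*Autonomous unpublished manuscript*

We study simulated annealing with the Gibbs sampler on $\mathbb Z^d$, $d\ge2$. The spins take finitely many values, and the energy has finite range and may depend on stationary ergodic data with finitely many values. If the inverse temperatures increase to infinity and $\beta_n=o((\log n)^{1/d})$, we prove a strong law of large numbers: averages over time and over polynomially growing windows approach the set of ground states of maximal entropy. The exponent $1/d$ is sharp for this class of models. Whenever $\beta_n/(\log n)^{1/d}$ is unbounded, there is a model with a unique ground state of maximal entropy for which even the weak law fails.

simulated annealing * Gibbs sampler * law of large numbers * ground states * specific entropy

## 1. Introduction

Let $S$ and $T$ be finite sets, let $d\ge2$, and put $\Lambda_R:=\{-R,\dots,R\}^d$. Distances are taken in the maximum norm. We regard $x\in S^{\mathbb Z^d}$ as a configuration and $y\in T^{\mathbb Z^d}$ as data, such as an observed image or a set of random couplings. The data have a shift-invariant ergodic law $\rho$. Let $u(x,y)\in[0,\Delta]$ depend only on the coordinates in $\Lambda_r$, and consider the formal energy

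$$U(x)=\sum_i u_i(x),\qquad u_i(x):=u(\theta_ix,\theta_iy),\tag{1.1}$$

where $\theta_i$ is the shift. For $|T|=1$ this is an arbitrary translation-invariant interaction of finite range.

Write $x_{i,s}$ for the configuration obtained from $x$ by putting $s$ at site $i$. To *update* $i$ at inverse temperature $\beta$ is to choose its new value $s$ with probability proportional to $\exp(-\beta\sum_{|j-i|\le r}u_j(x_{i,s}))$. Fix a partition of $\mathbb Z^d$ into finitely many classes, such that distinct sites of one class have distance greater than $2r$. A *sweep* goes through the classes in a fixed order and updates the sites of each class independently. A *cooling scheme* is a sequence $0\le\beta_1\le\beta_2\le\cdots$ which tends to infinity. For fixed $y$, the annealing algorithm is the Markov chain in which $X_n$ arises from $X_{n-1}$ by a sweep at $\beta_n$.

On a finite lattice with $N$ sites, Geman and Geman (1984) showed that the law of $X_n$ tends to the uniform distribution on the global minima of $U$ if $\beta_n=\gamma\log n$ and $\gamma\le\gamma_0$, where $\gamma_0$ is of order $1/N$. Gantert (1990) asked whether a single run reveals this distribution. She proved a weak law of large numbers for $\gamma<\gamma_0$ and a strong law for $\gamma<\gamma_0/2$. For a fixed finite state space much more is known by now: see Hajek (1988) for convergence, and Miclo (1998), Engländer and Volkov (2018) and Bouguet and Cloez (2018) for occupation times. Lau and Yano (2026) treat general state spaces under drift and contraction or Doeblin conditions. These laws of large numbers rely on the whole system forgetting its initial state. On the infinite lattice such an argument is not available, and $\gamma_0$ becomes zero.

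We are interested in a law of large numbers whose cooling scheme does not depend on the size of the lattice. Let $\mathscr P$ be the set of shift-invariant laws of $(x,y)$ with second marginal $\rho$. Write $\mathscr H$ for Shannon entropy, and for $\nu\in\mathscr P$ put

$$s(\nu):=\lim_{R\to\infty}\frac{\mathscr H_\nu(x_{\Lambda_R}\mid y_{\Lambda_R})}{|\Lambda_R|}=\mathscr H_\nu\big(x_0\mid (x_j)_{j<0},\,y\big).\tag{1.2}$$

The order is lexicographic, and the second equality follows from the chain rule and martingale convergence. Since $s$ differs from the specific entropy by a constant, it is affine and upper semicontinuous. Let $\mathscr G$ be the set of *ground states*, the minimizers of $\int u\,d\nu$ in $\mathscr P$, and let $\mathscr M$ be the set of maximizers of $s$ in $\mathscr G$. Both sets are nonempty, convex and compact. The elements of $\mathscr M$ take the place of the uniform distribution on the global minima (cf. Aizenman and Lieb, 1981).

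Fix $\alpha>0$, put $\Lambda(n):=\Lambda_{\lceil n^\alpha\rceil}$, and define the empirical field $A_n$ by

$$A_nf:=\frac1n\sum_{k=1}^n\frac1{|\Lambda(n)|}\sum_{i\in\Lambda(n)}f(\theta_iX_k,\theta_iy).$$

Our main result, Theorem 1, says that the condition

$$\beta_n^d/\log n\to0\tag{1.3}$$

implies the *strong law*: for $\rho$-almost all $y$ and any initial distribution, almost surely all limit points of $A_n$ lie in $\mathscr M$. If $\mathscr M=\{\pi_\infty\}$, this means

$$\lim_{n\to\infty}A_nf=\int f\,d\pi_\infty\tag{1.4}$$

for every *local* $f$, that is, every $f$ depending on finitely many coordinates. No mixing condition is imposed, and the system may pass through any number of phase transitions. In general the target has to be a set, since even the equilibrium states need not converge as $\beta\to\infty$ (Chazottes and Hochman, 2010). If $\mathscr M=\{\pi_\infty\}$ and $\pi_\infty$ satisfies a zero-one law given the data, then time averages alone are accurate at all but a vanishing fraction of the sites (Theorem 2).

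Conversely, Theorem 3 shows that for every cooling scheme with

$$\limsup_{n\to\infty}\beta_n^d/\log n=\infty\tag{1.5}$$

there is a model with $\mathscr M=\{\pi_\infty\}$ in which (1.4) fails even in probability. Minimizing the energy is easier: the limit points lie in $\mathscr G$ as soon as $\beta_n=o(\log n)$. Thus for $\beta_n=(\log n)^a$, the law of large numbers holds in all models if $0<a<1/d$. If $1/d<a<1$, the algorithm always finds ground states, but it may find the wrong ones.

The exponent has a simple explanation. In $n$ sweeps, cubes of side $L$ reach equilibrium if $\beta L^{d-1}\ll\log n$. Their boundaries distort the entropy by $\beta/L$ per site, so we need $L\gg\beta$. Heuristics based on logarithmically growing equilibrated regions go back to Huse and Fisher (1986).

Our proof of sufficiency is a quantitative form of the free energy method of Holley (1971); Liu et al. (2024) make a related use of small entropy production. The converse uses an expander whose edges are laid out as long paths in the lattice. This device is due to Kolmogorov and Barzdin (1967) and is also used for geometrically local codes (Lin, Wills and Hsieh, 2023). For the independent set problem on general graphs, traps which work for all temperature sequences were found by Chen et al. (2025).

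## 2. A trap for the Gibbs sampler

We begin with a finite system of diameter $O(\ell)$ which stays far from its minimum for $\exp(\ell^d)$ sweeps, whatever temperatures are used. It is the building block of the counterexample in Section 5.

**Example.** Put $K:=256$ and fix an integer $q\ge1152Ke^5$. For $\ell\ge128$ let
$$V:=\{1,\dots,\ell\}^{d-1},\qquad M:=\ell^{d-1},\qquad\lambda:=2d\ell.$$
We need two facts about permutations of $V$.

First, there are permutations $\sigma_1,\dots,\sigma_K$ such that the bipartite multigraph on two copies of $V$ with edges $(v,\sigma_a(v))$ has all nontrivial eigenvalues bounded by $2\sqrt{K-1}<32$ in absolute value (Marcus, Spielman and Srivastava, 2018, Theorem 1.1). This graph is connected. By the expander mixing lemma, a set $W$ of vertices spans at most $K|W|^2/(4M)+16|W|$ edges. Hence

$$|W|\le M/4\quad\Longrightarrow\quad W\text{ spans at most }K|W|/8\text{ edges}.\tag{2.1}$$

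Second, every permutation of $V$ can be carried out in $(2d-3)\ell$ rounds of disjoint exchanges of adjacent points. Indeed, the required number of rounds $\mathrm{rt}$ is at most $\ell$ for a path with $\ell$ vertices, and $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$ (Alon, Chung and Graham, 1994). So there are permutations $\mathrm{id}=\sigma_a^1,\dots,\sigma_a^\lambda=\sigma_a$ with $|\sigma_a^{t+1}(v)-\sigma_a^t(v)|\le1$.

A *block* is a translate of $V\times\{0,\dots,K\lambda+1\}$. The $2M$ sites of its bottom and top layers are *junctions*. The other $Q:=KM\lambda$ sites are partitioned into the $KM$ *wires*

$$\{(\sigma_a^t(v),\,(t-1)K+a):t=1,\dots,\lambda\}\qquad(v\in V,\ 1\le a\le K).$$

Consecutive sites of a wire are called *neighbours*. In addition, the first site is a neighbour of the junction $(v,0)$, and the last is a neighbour of the junction $(\sigma_a(v),K\lambda+1)$. Neighbours have distance at most $K$, and the wires are the edges of our multigraph.

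Each site carries a spin in $\{0,\dots,q\}$. It is *on* if the spin is $0$, and *off* otherwise. The energy is the number of pairs of neighbours of which exactly one is on, plus the number of junctions which are off. At the minimum all sites are on. With $t:=e^{-2\beta}$, the update of a wire site with $j$ neighbours on gives the result "on" with probability

$$1/(1+qt^{j-1}).\tag{2.2}$$

For a junction with fewer than $K/2$ neighbours on, this probability is

$$\text{at most }1/(1+q).\tag{2.3}$$

**Proposition 1.** *Start from the uniform distribution and sweep a block in any fixed order, with an arbitrary $\beta\ge0$ in each sweep. Assume only that (2.2) and (2.3) hold conditionally on the past. With probability at least $1-e^{-\ell^d}$, after each of the first $e^{\ell^d}$ sweeps at most $KM/32$ wires are entirely on.*

**Proof.** By adding an initial sweep with $\beta=0$, we may start with all sites off.

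A *link* is a pair of consecutive sites of a wire. Give it the state of whichever of its two sites was updated more recently, and let $\Psi$ be the number of links which are on. The two sites of a link are updated alternately. So just before a wire site is updated, each of its links has the state of the other site of that link.

An update is an *error* if it gives "on" at a wire site with at most one neighbour on, or at a junction with fewer than $K/2$ neighbours on. It is a *drop* if it decreases $\Psi$. Only errors can increase $\Psi$, and by at most 2. Hence a time interval with $N_+$ errors and $N_-$ drops increases $\Psi$ by at most $2N_+-N_-$.

*Step 1: if $Q/128<\Psi\le Q/64$ at the end of three consecutive sweeps, then these sweeps contain at least $M/128$ errors and drops.*

Let $Z$ be their number. Call a wire *idle* if none of them occurs at its sites. At most $Z$ wires are not idle. The links of an idle wire do not change, and each of its sites takes the state of its links. From the end of the first sweep onwards, an idle wire is therefore constantly on or constantly off. Let $J$ be the number of idle wires which are on. Since $(\lambda-1)J\le\Psi\le\lambda(J+Z)$, we have

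$$J\le KM/32,\qquad J+Z>KM/128.\tag{2.4}$$

Let $W$ be the set of junctions at the ends of these $J$ wires. In the third sweep their end sites receive the value "on" without an error, so the adjacent junction is on at that moment. The last update of this junction took place in the second or third sweep. Either it was an error, or it found at least $K/2$ neighbours on. Each such neighbour is an end of one of the $J$ wires or of a wire which is not idle. Thus

$$|W|\le Z+4(J+Z)/K\le2Z+4J/K.$$

If $|W|>M/4$, then (2.4) gives $Z\ge M/16$. Otherwise (2.1) gives $J\le K|W|/8\le KZ/4+J/2$. Then $J+Z\le KZ$, and (2.4) gives $Z>M/128$.

*Step 2: an exponential bound.*

Put $\varepsilon:=e^5/q$. Give an update the weight $e^5$ if it is an error, $e^{-1}$ if it is a drop, and $1$ otherwise. Call a wire site *inner* if it is not an end of its wire. The conditional mean of the weight is at most $e^c$, where

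- $c=\varepsilon$ at junctions and end sites;
- $c=\varepsilon t$ at inner sites with no neighbour on;
- $c=-t/4$ at inner sites with at least one neighbour on.

The first two cases are immediate from (2.2) and (2.3). In the third case, the result "off" is a drop. With one neighbour on, the mean is at most $\varepsilon+e^{-1}\le e^{-1/4}$. With two neighbours on, a drop has probability $qt/(1+qt)\ge t/2$, so the mean is at most $1-t/4$.

There are at most $3KM$ junctions and end sites, and $3K\varepsilon\le1/384$. So the sum of the $c$'s over any sweep is at most $M/384+\varepsilon Q$.

Now suppose that the sweep starts with $\Psi>Q/128$. In each link which is on, the site updated first finds a neighbour on. At most $2KM$ links contain an end site, and each site belongs to at most two links. Since $\lambda\ge512$, the third case occurs at least $(Q/128-2KM)/2\ge Q/512$ times. For such a sweep the sum is at most
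$$M/384+tQ(\varepsilon-1/2048)\le M/384.$$

*Step 3: excursions.*

Let $\tau$ be the first sweep which ends with $\Psi>Q/64$. Let $\tau'\ge0$ be the last earlier time at which $\Psi\le Q/128$, with time counted in sweeps. Consider the $s=\tau-\tau'$ sweeps $\tau'+1,\dots,\tau$. Step 1 applies to at least $(s-3)/3$ disjoint triples among them, so

$$5N_+-N_-=2(2N_+-N_-)+(N_++N_-)\ge Q/64+(s-3)M/384.$$

By Step 2, $\sum c\le sM/384+\varepsilon Q$. Therefore
$$5N_+-N_--\sum c\ \ge\ Q/64-M/128-\varepsilon Q\ \ge\ Q/128\ \ge\ 8\ell^d.$$

Over any fixed interval of sweeps, $\exp(5N_+-N_--\sum c)$ has mean at most 1. So each fixed value of $(\tau',\tau)$ has probability at most $e^{-8\ell^d}$. We sum over at most $(e^{\ell^d}+1)^2$ values. Finally, $\Psi\le Q/64$ implies that at most $KM/32$ wires are entirely on. □

## 3. Some entropy estimates for the Gibbs sampler

In this section $I\subset\mathbb Z^d$ is a cube with $N$ sites, and $U=\sum_{i\in I}u_i$, where $u_i:S^I\to[0,\Delta]$ depends only on the coordinates in $i+\Lambda_r$. Constants $C$ depend only on $d,r,\Delta,|S|$ and may change from line to line.

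Let $\pi_\beta\propto e^{-\beta U}$ be the Gibbs measure, and let $\Pi_i$ be the kernel which updates $i$. Put $P_\beta:=\Pi_1\cdots\Pi_N$ for an arbitrary enumeration of $I$. We write $H(\cdot\mid\cdot)$ for relative entropy, and for $B\subseteq I$,

$$H_B(\nu):=\sum_x\nu(x)\log\frac{\nu(x_B\mid x_{I\setminus B})}{\pi_\beta(x_B\mid x_{I\setminus B})}.$$

The *height* of a site is its last coordinate. The *width* of $B$ is the largest number of its sites which have the same height.

**Lemma 1.** *Let $\nu=\mu P_\beta$ and $D:=H(\mu\mid\pi_\beta)-H(\nu\mid\pi_\beta)$. For any family of disjoint sets $B$ of size at most $b$ and width at most $w$,*

$$\sum_BH_B(\nu)\le b^2e^{C(1+\beta)w}D.\tag{3.1}$$

*Moreover, for every integer $L\ge1$,*

$$H(\nu\mid\pi_\beta)\le C\beta N/L+e^{C(1+\beta)L^{d-1}}D.\tag{3.2}$$

**Proof.** Let $\delta(\mu,\mu'):=(\sum_x(\sqrt{\mu(x)}-\sqrt{\mu'(x)})^2)^{1/2}$ be the Hellinger distance. It does not increase under transition kernels, and $\delta^2\le H$. Put $\mu^k:=\mu\Pi_1\cdots\Pi_k$ and $a_k:=\delta(\mu^{k-1},\mu^k)$. Since $\Pi_k$ is a conditional expectation under $\pi_\beta$,
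$$H(\mu^{k-1}\mid\pi_\beta)-H(\mu^k\mid\pi_\beta)=H(\mu^{k-1}\mid\mu^k).$$
Hence $\sum_ka_k^2\le D$.

Fix $i$ and follow $\delta(\mu^k,\mu^k\Pi_i)$ from $k=i$, where it vanishes, to $k=N$. If the sites $k$ and $i$ have distance greater than $2r$, then $\Pi_k$ and $\Pi_i$ commute, and this quantity does not increase at step $k$. Otherwise it increases by at most $2a_k$, by the triangle inequality. There are at most $C$ steps of the second kind, and each $k$ is such a step for at most $C$ sites $i$. Therefore

$$\sum_i\delta(\nu,\nu\Pi_i)^2\le CD.\tag{3.3}$$

Next fix $B$ and a configuration off $B$, and let $\gamma$ be the conditional Gibbs measure on $S^B$. We use the canonical path argument as in Schonmann (1994). Order $B$ by increasing height. For $j\in B$ and $x,x'\in S^B$, put $\xi:=(x'_{<j},x_{\ge j})$ and $\eta:=(x_{<j},x'_{\ge j})$.

Suppose that $i+\Lambda_r$ meets both $B_{<j}$ and $B_{\ge j}$. Then $i$ lies within distance $r$ of a site of $B$ whose height is within $2r$ of that of $j$. There are at most $Cw$ such $i$, so
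$$\gamma(x)\gamma(x')\le e^{C\beta w}\gamma(\xi)\gamma(\eta).$$
For each $j$ the map $(x,x')\mapsto(\xi,\eta)$ is a bijection. Changing $x$ into $x'$ one site at a time and using the Cauchy–Schwarz inequality, we get for any function $g$

$$\operatorname{Var}_\gamma(g)\le\frac b2e^{C\beta w}\sum_{j\in B}\sum_{\xi,s}\gamma(\xi)\big(g(\xi)-g(\xi_{j,s})\big)^2\le be^{C(1+\beta)w}\sum_{j\in B}\int\operatorname{Var}_j(g)\,d\gamma.$$

Here $\operatorname{Var}_j$ is the conditional variance given all coordinates except $j$, and we used that all update probabilities are at least $e^{-C(1+\beta)}$.

Put $\gamma_*:=\min\gamma$. By Theorem A.1 of Diaconis and Saloff-Coste (1996),

$$\int g^2\log\frac{g^2}{\int g^2d\gamma}\,d\gamma\le\frac{\log(1/\gamma_*-1)}{1-2\gamma_*}\operatorname{Var}_\gamma(g),$$

where the factor is read as 2 if $\gamma_*=1/2$. It is at most $2+\log(1/\gamma_*)\le C(1+\beta)b$.

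Take $g:=(d\nu/d\pi_\beta)^{1/2}$ and integrate over the configuration off $B$ with respect to $\pi_\beta$. The left side becomes $H_B(\nu)$. Also,
$$\int\operatorname{Var}_j(g)\,d\pi_\beta\le\int\big(g-(\Pi_jg^2)^{1/2}\big)^2d\pi_\beta=\delta(\nu,\nu\Pi_j)^2.$$
Summing over $B$ and using (3.3), we obtain (3.1).

For (3.2), cut $I$ into boxes $B$ of side at most $L$, so that at most $CN/L$ terms $u_i$ involve more than one box. Without these terms, the Gibbs measure is a product over the boxes. For a product reference measure we have $H\le\sum_BH_B$, because $\mathscr H(\nu)\ge\sum_B\mathscr H_\nu(x_B\mid x_{I\setminus B})$. Restoring the omitted terms changes each side by at most $C\beta N/L$, since each term involves at most $C$ boxes. Now apply (3.1) with $b=L^d$ and $w=L^{d-1}$. The factor $b^2$ is absorbed since $d\ge2$. □

We add two simple inequalities. First let $\beta_1\le\cdots\le\beta_m$ and $\mu_k:=\mu_{k-1}P_{\beta_k}$, and let $D_k$ be the quantity $D$ for the $k$th sweep. Then
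$$D_k=\beta_k\big(\mu_{k-1}(U)-\mu_k(U)\big)+\mathscr H(\mu_k)-\mathscr H(\mu_{k-1}).$$
Since $0\le U\le\Delta N$, summation by parts gives

$$\sum_{k=1}^mD_k\le C(1+\beta_m)N\tag{3.4}$$

for any $\mu_0$.

Second, let $e_B(x):=U(x)-\min\{U(x'):x'=x\text{ off }B\}$ be the energy which can be gained inside $B$. Since $\pi_\beta(x_B\mid x_{I\setminus B})\le e^{-\beta e_B(x)}$, every $\nu$ satisfies

$$\beta\,\nu(e_B)\le H_B(\nu)+|B|\log|S|.\tag{3.5}$$

## 4. Application to the annealing algorithm

We return to the energy (1.1). For a cube $\Lambda$, let $U_\Lambda$ be the sum of those $u_i$ with $i+\Lambda_r\subseteq\Lambda$. Let $e_0$ and $s_0$ be the common values of $\int u\,d\nu$ and $s(\nu)$ for $\nu\in\mathscr M$. We write $\nu^y$ for the conditional law of $x$ given $y$.

The following lemma adapts arguments of Schrader (1970) and Aizenman and Lieb (1981) to the presence of data.

**Lemma 2.** *For $\rho$-almost all $y$, the following statements hold for $\Lambda=\Lambda_R$ as $R\to\infty$.*

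(a) *$|\Lambda|^{-1}\sum_{i\in\Lambda}\delta_{\theta_iy}$ converges weakly to $\rho$.*

(b) *$\min U_\Lambda\le(e_0+o(1))|\Lambda|$.*

(c) *At least $\exp((s_0-o(1))|\Lambda|)$ configurations $x\in S^\Lambda$ satisfy $U_\Lambda(x)\le\min U_\Lambda+CR^{d-1}$.*

**Proof.** Statement (a) is the ergodic theorem. Fix $\nu\in\mathscr M$. Statement (b) follows from $\min U_\Lambda\le\nu^y(U_\Lambda)$ and the ergodic theorem for the function $y\mapsto\nu^y(u(\cdot,y))$.

Call $i$ interior if $i+\Lambda_{2r}\subseteq\Lambda$. Let $G_\Lambda(y)$ be the set of those $x\in S^\Lambda$ for which $U_\Lambda$ cannot be lowered by changing interior sites. Copying a minimizer onto the interior shows that every $x\in G_\Lambda(y)$ satisfies the inequality in (c).

We claim that $x_\Lambda\in G_\Lambda(y)$ holds $\nu$-almost surely. Otherwise, tile $\mathbb Z^d$ by translates of $\Lambda$ and optimize the interior of each tile by a fixed rule. Different tiles affect different terms $u_i$. Averaging the resulting law over the shifts of the tiling gives an element of $\mathscr P$ with mean energy less than $e_0$, which is impossible.

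Put $\varphi(y):=\mathscr H_{\nu^y}(x_0\mid(x_j)_{j<0})$. By the claim and the chain rule,
$$\log|G_\Lambda(y)|\ge\mathscr H_{\nu^y}(x_\Lambda)\ge\sum_{i\in\Lambda}\varphi(\theta_iy).$$
Since $\int\varphi\,d\rho=s_0$ by (1.2), the ergodic theorem gives (c). □

We first treat mean values on finite lattices. There is no upper bound on the size of the lattice.

**Proposition 2.** *Fix $y$ as in Lemma 2. Let $R,m,a,b$ depend on $n$ and tend to infinity. For each $n$, perform $m$ sweeps on $\Lambda=\Lambda_R$ with energy $U_\Lambda$, with any enumeration, any initial distribution, and nondecreasing inverse temperatures in $[a,b]$. Extend the configurations $X_k$ by a constant outside $\Lambda$. Let $\bar\nu_n$ be the law of $(\theta_iX_k,\theta_iy)$ for an independent uniform choice of $(k,i)\in\{1,\dots,m\}\times\Lambda$.*

(i) *If $b/\log m\to0$, all limit points of $\bar\nu_n$ lie in $\mathscr G$.*

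(ii) *If $b^d/\log m\to0$ and $b/R\to0$, they lie in $\mathscr M$.*

**Proof.** Let $\nu$ be a limit point. By Lemma 2(a), $\nu\in\mathscr P$. Put $N:=|\Lambda|$. In this proof, $\beta_k$ is the inverse temperature of the $k$th sweep, $\mu_k$ is the law after it, and $H_k:=H(\mu_k\mid\pi_{\beta_k})$.

(i) Combine (3.5) for $B=\Lambda$ with (3.2) and (3.4). For fixed $L$ this gives

$$\frac1{mN}\sum_k\big(\mu_k(U_\Lambda)-\min U_\Lambda\big)\le\frac CL+\frac1a\Big(\frac{e^{C(1+b)L^{d-1}}}m+\log|S|\Big)=\frac CL+o(1).$$

As $L$ is arbitrary, Lemma 2(b) yields $\int u\,d\nu\le e_0$.

(ii) Apply (3.2) and (3.4) with $L=\lceil tb\rceil$, where $t\ge1$ is fixed. For large $n$,
$$\frac1{mN}\sum_kH_k\le\frac Ct+\frac{\exp(Ct^{d-1}b^d)}m.$$
The last term tends to zero and $t$ is arbitrary, so the left side tends to zero. By the definition of $H_k$ and Lemma 2(c),

$$\mathscr H(\mu_k)+H_k\ge\log\sum_xe^{-\beta_k(U_\Lambda(x)-\min U_\Lambda)}\ge(s_0-o(1))N-CbR^{d-1}.$$

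Since $b/R\to0$, we get

$$\liminf_{n\to\infty}\frac1{mN}\sum_k\mathscr H(\mu_k)\ge s_0.\tag{4.1}$$

Fix a cube $B$. Subadditivity of entropy, averaged over the $|B|$ shifts of the regular tiling by copies of $B$, gives
$$\mathscr H(\mu_k)\le\frac1{|B|}\sum_{i\in\Lambda}\mathscr H_{\mu_k}(x_{i+B})+o(N).$$
In the definition of $\bar\nu_n$, the pair $(k,i)$ determines the data. Hence
$$\frac1{mN}\sum_{k,i}\mathscr H_{\mu_k}(x_{i+B})\le\mathscr H_{\bar\nu_n}(x_B\mid y_B).$$
The right side is continuous in the measure, so (4.1) implies $\mathscr H_\nu(x_B\mid y_B)\ge s_0|B|$. Thus $s(\nu)\ge s_0$. Together with (i), this gives $\nu\in\mathscr M$. □

To pass to the infinite lattice, put $m:=\lfloor n^{\min(\alpha,1)/2}\rfloor$ and divide the times $1,\dots,n$ into *periods* of length $m$. We discard the first period and an incomplete last one. This changes time averages of bounded functions by $O(m/n)$. In the remaining periods the inverse temperature lies in $[\beta_m,\beta_n]$.

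At the beginning of each period, start a finite chain on $\Lambda(n)$ from the current configuration. It has energy $U_{\Lambda(n)}$, goes through the classes in the same order as the infinite chain, and uses the same random numbers. Discrepancies start at the boundary and move by at most $2r$ for each class which is updated. Since $m=o(n^\alpha)$, the two chains agree throughout the period on a concentric cube of volume $(1-o(1))|\Lambda(n)|$, which we call the *core*.

**Theorem 1.** *Suppose that $\beta_n^d/\log n\to0$. Then for $\rho$-almost all $y$ and any initial distribution, almost surely all limit points of $A_n$ lie in $\mathscr M$. If we only assume $\beta_n/\log n\to0$, the same holds with $\mathscr G$ in place of $\mathscr M$.*

**Proof.** Fix $y$ as in Lemma 2 and a local function $f$. Let $Y_l$ be the average of $f(\theta_iX_k,\theta_iy)$ over $i\in\Lambda(n)$ and over $k$ in the $l$th period. Let $\mathscr F_l$ be the $\sigma$-field of the past at the beginning of that period. Then

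$$E[Y_l\mid\mathscr F_l]\le\max_{\nu\in\mathscr M}\int f\,d\nu+o(1),$$

uniformly in $l$ and in the past. To see this, replace the infinite chain by the finite one, choose for each $n$ the worst period and starting configuration, and apply Proposition 2(ii).

By Azuma's inequality, the average over $l$ of $Y_l-E[Y_l\mid\mathscr F_l]$ exceeds $\varepsilon$ with probability at most $\exp(-c\varepsilon^2n/m)$, where $c=c(f)>0$. This is summable in $n$. Hence, almost surely,
$$\limsup_nA_nf\le\max_{\nu\in\mathscr M}\int f\,d\nu$$
for all $f$ in a countable dense set of local functions. As $\mathscr M$ is convex and compact, the separation theorem shows that it contains every limit point of $A_n$. For the second assertion, use Proposition 2(i) instead. □

Under a zero-one law, a single run also determines the local expectations of the limit, site by site.

**Theorem 2.** *Suppose that $\beta_n^d/\log n\to0$, that $\mathscr M=\{\pi_\infty\}$, and that $\pi_\infty^y$ is trivial on the tail field $\bigcap_R\sigma(x_i:i\notin\Lambda_R)$ for $\rho$-almost all $y$. Then for every local $f$, $\rho$-almost all $y$ and any initial distribution, almost surely*

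$$\frac1{|\Lambda(n)|}\sum_{i\in\Lambda(n)}\Big|\frac1n\sum_{k=1}^nf(\theta_iX_k,\theta_iy)-\int f(\theta_ix,\theta_iy)\,\pi_\infty^y(dx)\Big|\longrightarrow0.\tag{4.2}$$

**Proof.** Fix a cube $B$. As $\beta\to\infty$, the conditional Gibbs expectation of $f$ given the spins off $B$ converges uniformly to a local function $f_B$, which does not depend on $x_B$. Put $g:=f-f_B$.

Consider the finite chain of any period, with laws $\mu_k$. For $i$ outside a boundary layer of fixed thickness, Pinsker's inequality gives
$$|\mu_k(g\circ\theta_i)|\le\|f\|_\infty\sqrt{2H_{i+B}(\mu_k)}+o(1).$$
The translates of $B$ form $|B|$ families of disjoint sets. By (3.1) and (3.4), the average of $H_{i+B}(\mu_k)$ over $i$ and $k$ is at most $e^{C_B(1+\beta_n)}/m$, where $C_B$ also depends on $B$. This tends to zero.

So the conditional means of the period averages of $g\circ\theta_i$ are small in absolute value, on average over $i$ and uniformly in the past. Apply Azuma's inequality at each of the polynomially many sites. We get, almost surely,

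$$\frac1{|\Lambda(n)|}\sum_{i\in\Lambda(n)}\Big|\frac1n\sum_{k=1}^ng(\theta_iX_k,\theta_iy)\Big|\longrightarrow0.\tag{4.3}$$

By Theorem 1 and (4.3), $\int(f-f_B)\,d\pi_\infty=0$ for all local $f$. Apply this to $ff'$, where $f'$ is local and does not depend on $x_B$. It follows that $f_B$ is the conditional expectation of $f$ under $\pi_\infty$, given $y$ and the spins off $B$. By backward martingale convergence and the zero-one law, $f_B$ converges in $L^1(\pi_\infty)$ to $\psi(y):=\pi_\infty^y(f(\cdot,y))$ as $B\uparrow\mathbb Z^d$.

Let $\psi'$ be a local function of $y$. By (4.3), Theorem 1 and the ergodic theorem, the upper limit of the left side of (4.2) is at most
$$\int|f_B-\psi'|\,d\pi_\infty+\int|\psi'-\psi|\,d\rho.$$
This can be made arbitrarily small. □

## 5. Failure of the law of large numbers under faster cooling

We now show that the exponent in (1.3) cannot be improved. The blocks of Section 2 retain a small amount of energy for a long time. We let the system remove this energy in a second way, which is easy to find but sacrifices a fixed amount of entropy per site. Under (1.5) the algorithm takes the second way.

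**Theorem 3.** *Suppose that $\beta_n^d/\log n$ is unbounded. Then there are $S,T,u,\rho$ and a local function $f$ with values in $[0,1]$ such that:*

(i) *$\mathscr M=\{\pi_\infty\}$, the measures $\pi_\infty^y$ are product measures, and $\int f\,d\pi_\infty=0$;*

(ii) *for independent uniform initial spins, any partition defining the sweep, and $\rho$-almost all $y$,*
$$\limsup_{n\to\infty}E[A_nf]>0.$$

*In particular, the weak law of large numbers fails.*

**Proof.** Suppose first that $\liminf\beta_n/\log n>0$. Choose $c>0$ with $\sum_ne^{-c\beta_n}<\infty$. Let the data mark a periodic partition of $\mathbb Z^d$ into pairs of adjacent sites, shifted at random. Take $S=\{0,1\}$, and give a pair the energy $0$ in state $11$, the energy $1$ in state $00$, and the energy $1+c$ otherwise. The only ground state has $x\equiv1$. But each pair remains in state $00$ forever with a fixed positive probability. So we may take $f=1_{\{x_0=0\}}$.

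From now on assume $\liminf\beta_n/\log n=0$.

*Step 1: the scales.* For every $c>0$ there are arbitrarily large $n$ with
$$\beta_n\le(\log n)/c,\qquad\beta_{\lceil n/2\rceil}^d\ge c\log n.$$
Indeed, take a large $n'$ with $\beta_{n'}^d\ge c\log(4n')$, and let $n$ be the first integer $\ge2n'$ which satisfies the first inequality. If $n<4n'$, the second follows by monotonicity. Otherwise $\beta_{\lceil n/2\rceil}>\log(n/2)/c$ by the choice of $n$, and the second follows since $d\ge2$.

Fix a power of two $c_0\ge4dK$. Given times $n_j$, let $\ell_j$ be the least power of two with $\ell_j^d\ge\log n_j$, and put $p_j:=c_02^j\ell_j$. A block with parameter $\ell_j$ has $h_j:=2dK\ell_j+2\le2^{-j}p_j$ layers. By the preceding paragraph, we can choose the $n_j$ so that $\ell_1\ge128$, $\ell_{j+1}\ge p_j$, and

$$\beta_{n_j}/\log n_j\to0,\qquad p_j/\beta_{\lceil n_j/2\rceil}\to0.\tag{5.1}$$

*Step 2: the data.* For each $j$, divide $\mathbb Z^d$ into horizontal *strips* of $p_j$ layers. The lowest $h_j$ layers of each strip form a *slab of level $j$*, which we tile by a regular grid of blocks with parameter $\ell_j$. Shift this arrangement by $t_j\in(\mathbb Z/p_j\mathbb Z)^d$, where $(t_j)$ has Haar distribution on the inverse limit of these groups. Remove every slab which meets a slab of higher level. The remaining slabs are disjoint.

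Let $y_i$ record whether $i$ is a junction, a wire site, or outside the remaining slabs, together with the relative positions of its neighbours. There are finitely many possible values. Translations act ergodically on the inverse limit, so the law $\rho$ of $y$ is shift-invariant and ergodic.

Consider the strip of level $j$ which contains a given site. Its slab can only be removed if a slab of higher level comes within distance $p_j$ of that site. This has probability at most
$$\sum_{j'>j}\frac{h_{j'}+2p_j}{p_{j'}}\le3\cdot2^{-j}.$$
These bounds are summable. So for $\rho$-almost all $y$, the proportion of sites of $\Lambda(n_j)$ whose strip of level $j$ has lost its slab tends to zero. Fix such a $y$.

*Step 3: the energy.* A spin is a pair $x_i=(z_i,w_i)\in\{0,\dots,q\}\times\{0,\dots,q+2\}$. As before, $i$ is on if $z_i=0$. We call $i$ *frozen* if $w_i=0$, and *free* otherwise. One unit of energy is charged for each

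1. pair of neighbours of which exactly one is on;
2. junction which is off and free;
3. site outside the remaining slabs which is off;
4. pair of vertically adjacent sites of which exactly one is free.

This is of the form (1.1) with $r=K$. Let $f$ be the indicator that the origin is frozen.

The minimal energy is zero. In a ground state, each vertical line is entirely free or entirely frozen, and each block is entirely on or entirely off. Every vertical line through a block contains one of its junctions. Together with rule 3, this shows that every free site is on. The choice of the free lines in $\Lambda_R$ contributes only $O(R^{d-1})$ to the entropy. Hence, for $\nu\in\mathscr G$,

$$s(\nu)\le(1-\nu(f))\log(q+2)+\nu(f)\log(q+1).$$

By this bound and (1.2), the value $\log(q+2)$ is attained exactly when all sites are on and the $w_i$ are uniform on $\{1,\dots,q+2\}$, independent of each other and of $y$. This proves (i).

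At a wire site, $z_i$ and $w_i$ are updated independently, and (2.2) holds. At a junction with fewer than $K/2$ neighbours on, being on costs more than being off for every value of $w_i$, so (2.3) holds. Since $n_j\le e^{\ell_j^d}$, Proposition 1 applies to each block of level $j$ up to time $n_j$.

*Step 4: many sites freeze.* Put $n:=n_j$, $N:=|\Lambda(n)|$ and $N':=N/p_j$. In this step, "on average" means in expectation and averaged over the times of the periods contained in $(n/2,n]$.

Consider any family of disjoint sets $B$ of width 1 and size at most $16p_j$ whose $2r$-neighbourhoods lie in the core. Apply (3.1), (3.4) and (3.5) to the finite chain of each period. On average,

$$\sum_Be_B(X_k)\le\frac N{\beta_{\lceil n/2\rceil}}\Big(\log|S|+\frac{p_j^2e^{C(1+\beta_n)}}m\Big)=o(N'),\tag{5.2}$$

by (5.1). Since $p_j=o(\log n)$, restricting the counts below to the inside of the core changes them only by $o(N')$.

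A *segment* is the intersection of a vertical line with a strip of level $j$. There are $(1+o(1))N'$ segments, and each contains at most two junctions of level $j$. By Step 2 there are $(1+o(1))KN'$ wires of level $j$. By Proposition 1, on average at least $(\frac{31}{32}-o(1))KN'$ of these wires are not entirely on.

If such a wire $B$ has both its junctions on, then $e_B\ge2$. Wires have width 1, so by (5.2) this happens for only $o(N')$ wires on average. Each junction belongs to $K$ wires. Thus on average at least $(\frac{31}{32}-o(1))N'$ junctions of level $j$ are off, and at least $(\frac{31}{64}-o(1))N'$ segments contain a junction which is off.

Now group the segments into vertical strings $B$ of 16 consecutive segments. Freezing all of $B$ removes all charges of types 2 and 4 inside $B$, and creates at most two new ones at its ends. A segment which contains a junction that is off, and which is not entirely frozen, contains such a charge. Hence the number of entirely frozen segments in $B$ is at least

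$$\#\{\text{segments in }B\text{ with a junction off}\}-2-e_B.$$

Sum over the strings and use (5.2) again. On average, at least $(\frac{31}{64}-\frac18-o(1))N'$ segments are entirely frozen. The periods considered cover $(\frac12-o(1))n$ sweeps, so
$$\liminf_{j\to\infty}E[A_{n_j}f]\ge\tfrac{23}{128}.$$
This proves (ii). □

Two questions remain open. Our theorems do not decide the law of large numbers when $\beta_n^d/\log n$ is bounded but does not tend to zero. Also, the data in the main case of Theorem 3 have structure on all scales, and their law is chosen according to the cooling scheme. We do not know whether the exponent $1/d$ is still sharp for independent data or for translation-invariant interactions.

## References

M. Aizenman and E.H. Lieb, The third law of thermodynamics and the degeneracy of the ground state for lattice systems, J. Statist. Phys. 24 (1981) 279–297.

N. Alon, F.R.K. Chung and R.L. Graham, Routing permutations on graphs via matchings, SIAM J. Discrete Math. 7 (1994) 513–530.

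F. Bouguet and B. Cloez, Fluctuations of the empirical measure of freezing Markov chains, Electron. J. Probab. 23 (2018); arXiv:1705.02121.

J.-R. Chazottes and M. Hochman, On the zero-temperature limit of Gibbs states, Comm. Math. Phys. 297 (2010) 265–281.

Z. Chen, D. Mikulincer, D. Reichman and A.S. Wein, Time lower bounds for the Metropolis process and simulated annealing, in: APPROX/RANDOM 2025, LIPIcs 353 (2025), Article 47.

P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, Ann. Appl. Probab. 6 (1996) 695–750.

J. Engländer and S. Volkov, Turning a coin over instead of tossing it, J. Theoret. Probab. 31 (2018) 1097–1118.

N. Gantert, Laws of large numbers for the annealing algorithm, Stochastic Process. Appl. 35 (1990) 309–313.

S. Geman and D. Geman, Stochastic relaxation, Gibbs distributions and the Bayesian restoration of images, IEEE Trans. Pattern Anal. Machine Intelligence 6 (1984) 721–741.

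B. Hajek, Cooling schedules for optimal annealing, Math. Oper. Res. 13 (1988) 311–329.

R. Holley, Free energy in a Markovian model of a lattice spin system, Comm. Math. Phys. 23 (1971) 87–99.

D.A. Huse and D.S. Fisher, Residual energies after slow cooling of disordered systems, Phys. Rev. Lett. 57 (1986) 2203–2206.

A.N. Kolmogorov and Ya.M. Barzdin, On the realization of networks in three-dimensional space, Problemy Kibernetiki 19 (1967) 261–268.

A. Lau and K. Yano, The law of large numbers for time-inhomogeneous Markov chains under general conditions, arXiv:2603.17422 (2026).

T.-C. Lin, A. Wills and M.-H. Hsieh, Geometrically local quantum and classical codes from subdivision, arXiv:2309.16104 (2023).

K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D.X. Wu, Locally stationary distributions: a framework for analyzing slow-mixing Markov chains, arXiv:2405.20849 (2024).

A.W. Marcus, D.A. Spielman and N. Srivastava, Interlacing families IV: bipartite Ramanujan graphs of all sizes, SIAM J. Comput. 47 (2018) 2488–2509; arXiv:1505.08010.

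L. Miclo, Sur les temps d'occupations des processus de Markov finis inhomogènes à basse température, Stochastics Stochastics Rep. 63 (1998) 65–137.

R.H. Schonmann, Slow droplet-driven relaxation of stochastic Ising models in the vicinity of the phase coexistence region, Comm. Math. Phys. 161 (1994) 1–49.

R. Schrader, Ground states in classical lattice systems with hard core, Comm. Math. Phys. 16 (1970) 247–264.
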